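# WHEN THE CLUSTER IS NOISE: A CONVERSE FOR THE SCORE JACOBIAN'S SPECTRUM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian noise of variance $\sigma^2$ added to a low-dimensional signal produces a cluster of score Jacobian eigenvalues at $-1/\sigma^2$, from which a blind denoiser can read the noise level. However, this reading presupposes that the data are a signal plus Gaussian noise. We ask whether the cluster itself forces that model. For any density with finite variance and Fisher information, we bound the squared Wasserstein distance to a Gaussian convolution by a dimension-free multiple of $\sigma^2\,\mathbb E\sum_i\min(a_i^2,|a_i|)$, where $a_i=1+\sigma^2\lambda_i$ is the relative offset of the $i$-th eigenvalue. This statistic is optimal: a spectral penalty gives such a bound if and only if it dominates a positive multiple of $\min(a^2,|a|)$. The bound extends to a learned score at the price of its $L^2$ error, with no assumption that the learned Jacobian is accurate, provided that Jacobian is symmetrized. The mode and the minimum of the spectrum give no such bound. The minimum instead yields an exact decomposition of the data into a signal, independent Gaussian noise and a martingale remainder. The main tool is a transport inequality that allows diffusion of either sign.

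## 1 INTRODUCTION

Blind denoising infers the noise from the noisy data alone. It usually starts from the model

$$y=x+n,\qquad n\sim\mathcal N(0,\sigma^2I)\ \text{ independent of }x\in\mathbb R^D. \tag{1}$$

Let $p$ be the density of $y$, $s=\nabla\log p$ its score and $H_y=\nabla s(y)$ the score Jacobian. The formulas of Tweedie and Miyasawa (Efron, 2011; Raphan & Simoncelli, 2011) give

$$\mathbb E[x|y]=y+\sigma^2s(y),\qquad \operatorname{Cov}[x|y]=\sigma^2(I+\sigma^2H_y). \tag{2}$$

When $x$ can be recovered accurately, most eigenvalues of $H_y$ therefore lie near $-1/\sigma^2$.

The JANE algorithm (Anonymous, 2027) uses this fact in reverse. It pools the eigenvalues of a learned score Jacobian over observations, finds their leftmost mode, and reports the corresponding $\sigma^2$. The procedure can be run on any dataset, whether or not (1) holds. **If the pooled spectrum of an arbitrary distribution clusters at $-1/\sigma^2$, must the distribution contain Gaussian noise of variance $\sigma^2$?** Pooling discards all eigenvectors and all information about where each eigenvalue occurred, whereas (1) is a global statement of independence.

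In this work we answer the question and determine how the cluster must be measured. Our contributions are:

1. **A cluster forces the noise model.** If a Huber-type moment of the pooled spectrum is small, denoising and then adding fresh Gaussian noise nearly reproduces the data distribution. The constants do not depend on dimension, and learned scores are covered (Proposition 1).
2. **A characterization of the spectral penalties that certify noise.** Up to a constant, the Huber penalty is the smallest that works. The mode, median and minimum fail even in combination, and so does the Huber moment of an unsymmetrized learned Jacobian (Propositions 4 and 5).
3. **An exact decomposition from the smallest eigenvalue.** If no eigenvalue lies below $-1/\sigma^2$, then (1) holds up to a martingale remainder. The mean eigenvalue determines the energy of that remainder and bounds the effective dimension of the signal (Proposition 6).

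## 2 Background

### 2.1 Related Work

**Jacobian spectra and blind noise estimation.** Mohan et al. (2020), Ventura et al. (2025) and Anonymous (2027) study the split of the spectrum into signal and noise eigenvalues. Kadkhodaie et al. (2026) and Shen (2026) give rates for estimating $\sigma$ from one sample when the signal law is known. Matias (2002) treats an unknown signal law. All of these works assume (1). To our knowledge, deriving (1) from the spectrum has not been considered.

**Approximation by Gaussian mixtures.** Eldan (2018) and Austin (2019) decompose measures whose log-density has a gradient of low complexity. Eldan et al. (2020, Theorem 6) show that a measure with log-Sobolev deficit $\delta$ lies within Wasserstein distance $(15\sqrt D\,\delta)^{1/3}$ of a standard Gaussian convolution. These hypotheses are global, and a cluster does not imply them. For example, a Gaussian signal along one line displaces a single eigenvalue by a bounded amount, while its deficit diverges with the signal variance.

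**Stein's method and transport.** Fathi (2019) observed that the Hessian of a convex potential supplies a Stein kernel for the law of its gradient. Ledoux et al. (2015) bound the Wasserstein distance to a Gaussian by the mean-square Frobenius deviation of a Stein kernel. Together these ideas address Gaussianity of the denoising residual, but not its independence from the denoised signal. Our interpolation is the Gaussian interpolation of Ledoux et al., applied to the residual only, in the spirit of Stein's method for asymptotic independence (Pimentel, 2022). Large eigenvalues call for the inequality $W_2^2\le4Z_2$, where $Z_2$ is the second Zolotarev distance. It is due to Rio (2009) on the line and to Bołbotowski & Bouchitté (2025) in all dimensions. Lemma 2 combines that type of estimate with the dynamic bound of Benamou & Brenier (2000).

### 2.2 Score Models and the Pooled Spectrum

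We do not assume (1). Throughout, $y\sim p$, the vector $z\sim\mathcal N(0,I)$ is independent of $y$, and $\|V\|_2=(\mathbb E|V|^2)^{1/2}$. We require:

- **(A1)** *Data.* The density $p$ on $\mathbb R^D$ has finite second moment, and $\nabla p=ps$ in the sense of distributions with $s\in L^2(p)$.
- **(A2)** *Score model.* The field $\hat s:\mathbb R^D\to\mathbb R^D$ is locally Lipschitz and belongs to $L^2(p)$.

The score is called *exact* when $p>0$, $\log p$ is $C^1$, and $\hat s=s$. The Jacobian $\hat J=\nabla\hat s$ exists almost everywhere. For a candidate level $\sigma>0$, define

$$m(y)=y+\sigma^2\hat s(y),\qquad \varepsilon=\sigma\|\hat s(y)-s(y)\|_2,\qquad A=I+\sigma^2\,\frac{\hat J+\hat J^\top}{2}. \tag{3}$$

Thus $m$ is the Tweedie denoiser. The eigenvalues of $A$ are $a_i=1+\sigma^2\lambda_i$, where $\lambda_i$ are those of the symmetrized Jacobian. With $\psi(a)=\min(a^2,|a|)$, the *Huber moment* of the pooled spectrum is

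$$\Psi=\mathbb E\sum_{i=1}^D\psi(a_i)=Q+N_++N_-, \tag{4}$$

where

$$Q=\mathbb E\sum_ia_i^2\,\mathbf 1_{\{|a_i|\le1\}},\qquad N_\pm=\mathbb E\sum_i|a_i|\,\mathbf 1_{\{\pm a_i>1\}}.$$

Let $\mathcal G_\sigma$ be the set of laws of the form (1) with finite second moment, and let $W_2$ be the quadratic Wasserstein distance. The *renoised law* $\hat p\in\mathcal G_\sigma$ is the law of $m(y)+\sigma z$.

## 3 Gaussian Noise from an Eigenvalue Cluster

**Proposition 1** (Proof in Appendix B). *Assume (A1) and (A2).*

*(i) The data are close to a Gaussian convolution:*

$$\frac{W_2(p,\hat p)}{\sigma}\;\le\;\varepsilon+\Big(\frac\pi2-1\Big)\sqrt Q+\sqrt{N_+}+\sqrt{N_-}\;\le\;\varepsilon+1.53\sqrt\Psi. \tag{5}$$

*(ii) Suppose also that $\hat J$ is symmetric. Then $y$ can be coupled with a pair $(x,n)$, in which $x$ has the law of $m(y)$ and $n\sim\mathcal N(0,\sigma^2I)$ is independent of $x$, so that*

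$$\Big(\mathbb E|m(y)-x|^2+\mathbb E|y-m(y)-n|^2\Big)^{1/2}\le\sigma\big(\varepsilon+3\sqrt\Psi\big). \tag{6}$$

The noise itself has energy $\sigma^2D$, so these bounds are informative when $\varepsilon^2+\Psi\ll D$. For example, suppose the score is exact, all eigenvalues lie in $[-2/\sigma^2,0]$, and at each observation all but $d$ of them satisfy $|a_i|\le w$. Then

$$\frac{W_2^2(p,\hat p)}{\sigma^2D}\le0.33\Big(\frac dD+w^2\Big).$$

No manifold or spectral gap is needed, and the eigenvectors may vary arbitrarily between observations. In the other direction, under (1) with the exact score, (2) gives

$$\Psi\le\mathbb E\operatorname{tr}A=\sigma^{-2}\,\mathbb E\big|x-\mathbb E[x|y]\big|^2. \tag{7}$$

So the hypothesis $\Psi\ll D$ holds whenever the optimal denoiser removes most of the noise energy.

Proposition 1 makes no assumption on $\hat J-H_y$. In particular, the initialization perturbation studied by Anonymous (2027) needs no probabilistic model here. It enters only through the observed spectrum and the $L^2$ score error.

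The proof gradually replaces the residual $y-m(y)$ by fresh Gaussian noise. Along this path the law evolves by a diffusion whose matrix is proportional to $A$, and so may be negative in some directions. Small eigenvalues can be converted into a drift. The next lemma handles the drift and the remaining diffusion together.

**Lemma 2** (Transport with signed diffusion; proof in Appendix A). *Let $(V_r)_{0\le r\le1}$ be random vectors in $\mathbb R^k$ such that $r\mapsto V_r\in L^2$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$. Let $b,c_+,c_-\ge0$ be continuous on $(0,1)$, with finite integrals $B,C_+,C_-$. Suppose that*

$$\mathbb E[\dot V_r\cdot\nabla h(V_r)]\le b(r)\|\nabla h(V_r)\|_2+\tfrac12\alpha_+c_+(r)+\tfrac12\alpha_-c_-(r) \tag{8}$$

*for all $r\in(0,1)$, all $\alpha_\pm\ge0$ and all smooth $h$ with $-\alpha_-I\preceq\nabla^2h\preceq\alpha_+I$. Then*

$$W_2(\operatorname{law}V_0,\operatorname{law}V_1)\le B+\sqrt{C_+}+\sqrt{C_-}.$$

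**Remark 3** (Proof in Appendix B.3). The lemma also strengthens the Wasserstein–Stein inequality of Ledoux et al. (2015). Let $\xi\in L^2$ have a symmetric integrable Stein kernel $T=T(\xi)$, meaning that $\mathbb E[\xi\cdot\nabla h(\xi)]=\mathbb E\langle T,\nabla^2h(\xi)\rangle$ for smooth $h$ with bounded Hessian. For any splitting $T-I=A_0+A_+-A_-$ into symmetric matrix functions of $\xi$ with $A_\pm\succeq0$,

$$W_2(\operatorname{law}\xi,\mathcal N(0,I))\le(\mathbb E\|A_0\|_F^2)^{1/2}+(\mathbb E\operatorname{tr}A_+)^{1/2}+(\mathbb E\operatorname{tr}A_-)^{1/2}. \tag{9}$$

Their inequality is the case $A_\pm=0$. Splitting the spectrum at $\pm1$ gives $W_2^2\le3\,\mathbb E\operatorname{tr}\psi(T-I)$, which is finite for every such kernel.

## 4 What Other Readings of the Spectrum Certify

### 4.1 Optimality of the Huber Moment

The mode ignores eigenvalues outside the cluster, while (4) charges them linearly. That charge cannot be reduced.

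**Proposition 4** (Proof in Appendix C.1). *Fix $D\ge1$ and $\sigma>0$.*

*(i) Let $\varphi:\mathbb R\to[0,\infty)$ be Borel with $\varphi(0)=0$. There is a finite $C$ such that*

$$W_2^2(p,\mathcal G_\sigma)\le C\sigma^2\,\mathbb E\sum_i\varphi(a_i) \tag{10}$$

*for every $p$ with exact score if and only if $\varphi\ge c\psi$ for some $c>0$.*

*(ii) There is a universal $c_0>0$ with the following property. For every $\eta>0$, some $p$ with exact score has no eigenvalue below $-1/\sigma^2$, has a fraction at least $1-\eta$ of its pooled eigenvalues exactly at $-1/\sigma^2$, and satisfies*

$$W_2(p,\mathcal G_\sigma)\ge c_0\,\sigma\sqrt D.$$

*This $p$ is not a Gaussian convolution at any positive noise level.*

For small $\eta$, the minimum, the median and the leftmost mode in (ii) all report $\sigma^2$. The distance to the model does not shrink as $\eta\to0$. A mode can therefore propose a noise level, but validating the model requires the tails of the spectrum.

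### 4.2 The Need to Symmetrize

JANE uses the real parts of the eigenvalues of $\hat J$. Proposition 1 becomes false if these replace the symmetrized spectrum.

**Proposition 5** (Proof in Appendix C.2). *Let $D=2$ and $\sigma=1$. There is a Gaussian $p$ with $W_2(p,\mathcal G_1)\ge1-\sqrt{2/3}$, and a family of Lipschitz score models with $\varepsilon\to0$, such that the eigenvalues $\mu_1,\mu_2$ of $\hat J$ are real and $\mathbb E\sum_i|1+\mu_i|\to0$.*

### 4.3 The Smallest Eigenvalue

Under (1), no eigenvalue lies below $-1/\sigma^2$. Proposition 4(ii) shows that the converse fails. It becomes true once a conditionally centred remainder is allowed.

**Proposition 6** (Proof in Appendix D). *Suppose the score is exact and $\lambda_{\min}(H_y)\ge-1/\sigma^2$ almost everywhere. Put*

$$d_\sigma=\mathbb E\operatorname{tr}A=D-\sigma^2\,\mathbb E|s(y)|^2.$$

*(i) There are random vectors $x,n,R$ such that $x$ has the law of $m(y)$, $n\sim\mathcal N(0,\sigma^2I)$ is independent of $x$, and*

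$$x+n+R\sim p,\qquad\mathbb E[R\mid x,n]=0,\qquad\mathbb E|R|^2=\sigma^2d_\sigma. \tag{11}$$

*(ii) For $0<\tau<\sigma$ and a standard Gaussian $z$ independent of $x$,*

$$\mathbb E\big|x-\mathbb E[x\mid x+\tau z]\big|^2\le\frac{2\tau}{\sigma-\tau}\,\sigma^2d_\sigma. \tag{12}$$

A widely spread signal in a $d$-dimensional subspace has denoising error close to $d\tau^2$. In this sense, (12) says that $x$ has effective dimension at most $8d_\sigma$ at scale $\sigma/2$. The spectrum thus supplies the low-dimensional signal as well as the noise.

The UNSURE estimate of the noise variance is $\sigma_U^2=D/\mathbb E|s|^2$ (Tachella et al., 2025), so $d_\sigma/D=1-\sigma^2/\sigma_U^2$. Take $\sigma^2$ to be the estimate given by the lower edge of the pooled spectrum. Its relative gap from UNSURE is then exactly the ratio of remainder energy to noise energy.

## 5 Examples

We take $\sigma=1$ and use closed forms.

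**Gaussian data.** For $p=\mathcal N(0,vI)$ with the exact score, every offset is $a=1-1/v$, and

$$W_2(p,\hat p)=\sqrt D\,\big|\sqrt v-\sqrt{1+a^2v}\big|.$$

As $v\to1$ this is asymptotic to $\frac12\sqrt Q$, so the constant $\pi/2-1\approx0.571$ in (5) cannot be lowered below $0.5$. As $v\to0$ it is asymptotic to $\sqrt{N_-}$, so that coefficient is optimal. Taking $v=1$ and adding a constant vector to the score shows that the coefficient of $\varepsilon$ is optimal too.

**Binary signals.** The linear tail of $\psi$ matters even under (1). Let $x$ be uniform on $\{-L,L\}^D$. Then $a_i=L^2\operatorname{sech}^2(Ly_i)$, and

$$\mathbb Ea_i^k=L^{2k}e^{-L^2/2}\,\mathbb E\operatorname{sech}^{2k-1}(Lz_1),\qquad k=1,2.$$

Hence $\mathbb Ea_i^2/\mathbb Ea_i\sim L^2/2$ as $L\to\infty$. With $D=\lfloor1/(L\,\mathbb Ea_1)\rfloor$, we get $\Psi\le1/L\to0$, whereas the Frobenius statistic $\mathbb E\|A\|_F^2\sim L/2$ diverges.

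## 6 Conclusion

A cluster in the pooled score Jacobian spectrum forces the data to be close to a signal plus independent Gaussian noise. The Huber moment is the smallest additive measure of the cluster that gives the linear bound (10).

These are population statements, and the score error $\varepsilon$ must be controlled separately. They establish that a representation exists; a Gaussian component of the physical signal remains indistinguishable from noise. We do not know whether (10) holds with relative entropy in place of $W_2^2/\sigma^2$, or whether (12) has an analogue in terms of $\Psi$ without the lower bound on the spectrum.

## A Transport with Signed Diffusion

This appendix proves Lemma 2. Testing a curve against a Hamilton–Jacobi solution is a standard device (Kuwada, 2010). We keep the solution away from its initial and final times, so that it has two-sided Hessian bounds of the kind used by Lasry & Lions (1986).

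We quote two facts.

*(F1) Optimal couplings.* Two laws with finite second moments have a $W_2$-optimal coupling $(\xi,\xi')$ with $\xi'\in\partial\Phi(\xi)$ almost surely, for some proper lower semicontinuous convex $\Phi$ (Villani, 2003, Theorem 2.12).

*(F2) Moreau envelopes.* For such a $\Phi$ and $\lambda>0$, the function

$$M_\lambda\Phi(w)=\min_v\Big\{\Phi(v)+\frac{|w-v|^2}{2\lambda}\Big\}$$

is convex. Its minimizer $v$ is unique and continuous in $(\lambda,w)$, and its gradient $(w-v)/\lambda$ is $1/\lambda$-Lipschitz (Rockafellar & Wets, 1998, Theorem 2.26 and Chapter 12). By the envelope theorem it is jointly $C^1$, with $\partial_\lambda M_\lambda\Phi=-\frac12|\nabla M_\lambda\Phi|^2$.

*Step 1: the potentials.* Apply (F1) to the laws of $V_0$ and $V_1$, and let $W$ be their distance. Put $U_0=\Phi-|\cdot|^2/2$. For $0<t<1$, completing the square gives

$$U_t(w):=\min_v\Big\{U_0(v)+\frac{|w-v|^2}{2t}\Big\}=M_{t/(1-t)}\Phi\Big(\frac w{1-t}\Big)-\frac{|w|^2}{2(1-t)}.$$

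By (F2), $U$ is jointly $C^1$ on $(0,1)\times\mathbb R^k$, and

$$\partial_tU_t=-\tfrac12|\nabla U_t|^2,\qquad-\frac I{1-t}\preceq\nabla^2U_t\preceq\frac It, \tag{13}$$

with the Hessian understood in the sense of distributions.

*Step 2: the potentials detect the distance.* Fix $0<t_0<t_1<1$. Choosing $v=\xi$ gives $U_{t_0}(\xi)\le U_0(\xi)$. Since $t_1<1$ and $\xi$ minimizes $\Phi(v)-v\cdot\xi'$,

$$U_{t_1}(\xi')\ge\inf_v\Big\{U_0(v)+\frac{|\xi'-v|^2}2\Big\}=U_0(\xi)+\frac{|\xi'-\xi|^2}2.$$

Subtracting and then taking expectations yields

$$\mathbb EU_{t_1}(V_1)-\mathbb EU_{t_0}(V_0)\ge W^2/2. \tag{14}$$

*Step 3: differentiation along the curve.* Mollify $U_t$ in $w$ with a smooth even probability kernel supported in a ball of radius $\eta$. For $t\in[t_0,t_1]$, the result $U_t^\eta$ has Hessian between $-I/(1-t_1)$ and $I/t_0$, and differs uniformly from $U_t$ by $O(\eta^2)$. By (13) and Jensen's inequality,

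$$\partial_tU_t^\eta\le-\tfrac12|\nabla U_t^\eta|^2.$$

Uniformly on this time interval, the gradient is Lipschitz with linear growth, and the time derivative has quadratic growth. We may therefore differentiate under the expectation below.

We can assume $b>0$, by adding a constant that tends to zero at the end. Set

$$t(r)=t_0+\frac{t_1-t_0}{B}\int_0^rb,\qquad g(r)=\|\nabla U^\eta_{t(r)}(V_r)\|_2.$$

By (8),

$$\frac d{dr}\mathbb EU^\eta_{t(r)}(V_r)\le-\frac{t'g^2}2+bg+\frac{c_+}{2t_0}+\frac{c_-}{2(1-t_1)}.$$

The first two terms sum to at most $b^2/(2t')=bB/(2(t_1-t_0))$. Integrate over $r$, let $\eta\to0$ and use (14):

$$W^2\le\frac{C_+}{t_0}+\frac{B^2}{t_1-t_0}+\frac{C_-}{1-t_1}.$$

The denominators are arbitrary positive numbers with sum one. The infimum of the right side is $(\sqrt{C_+}+B+\sqrt{C_-})^2$. □

## B Replacing the Residual by Gaussian Noise

Rescaling $y$ to $y/\sigma$ and $\hat s$ to $\sigma\hat s(\sigma\,\cdot)$ preserves $A$ and $\varepsilon$. We take $\sigma=1$ in all remaining proofs.

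### B.1 The interpolation identity

If $G$ is a locally Lipschitz field with $G\in L^2(p)$ and $\operatorname{div}G\in L^1(p)$, then

$$\mathbb E\operatorname{div}G=-\mathbb E[s\cdot G]. \tag{15}$$

For compactly supported $G$ this follows from (A1). In general, apply that case to $\chi_jG$, where $\chi_j\uparrow1$ are smooth cutoffs with $\|\nabla\chi_j\|_\infty\to0$, and use dominated convergence.

Write $m=m(y)$ and

$$e=s-\hat s,\qquad u=y-m=e-s,\qquad u_r=ru+\sqrt{1-r^2}\,z.$$

**Lemma 7.** *Let $g(x,w)$ be smooth with bounded Hessian on $\mathbb R^{2D}$, and let $0<r<1$. Evaluating the derivatives of $g$ at $(m,u_r)$, set*

$$\Sigma_r=\sum_{i,j}\partial_im_j\,\big(\partial_{w_i}\partial_{x_j}g-r\,\partial_{w_i}\partial_{w_j}g\big).$$

*If $\Sigma_r$ is integrable, then*

$$\frac d{dr}\mathbb Eg(m,u_r)=\mathbb E[e\cdot\nabla_wg]+\mathbb E\Sigma_r. \tag{16}$$

*In particular, if $\Psi<\infty$, $\kappa\ge1$ and $V_r=\kappa m+u_r$, then every smooth $h$ with bounded Hessian satisfies*

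$$\frac d{dr}\mathbb Eh(V_r)=\mathbb E[e\cdot\nabla h(V_r)]+(\kappa-r)\,\mathbb E\langle A,\nabla^2h(V_r)\rangle. \tag{17}$$

*Proof.* Differentiation and Gaussian integration by parts in $z$ give

$$\frac d{dr}\mathbb Eg(m,u_r)=\mathbb E[u\cdot\nabla_wg]-r\,\mathbb E\Delta_wg.$$

For fixed $z$, the field $G(y)=\nabla_wg(m,u_r)$ is locally Lipschitz and belongs to $L^2(p)$. The chain rule gives $\operatorname{div}G=r\Delta_wg+\Sigma_r$. Since $u=e-s$, equation (15) and Fubini's theorem give

$$\mathbb E[u\cdot\nabla_wg]=\mathbb E[e\cdot\nabla_wg]+r\,\mathbb E\Delta_wg+\mathbb E\Sigma_r.$$

The Laplacians cancel, proving (16).

For $g(x,w)=h(\kappa x+w)$ we have $\Sigma_r=(\kappa-r)\langle\nabla m,\nabla^2h\rangle$. The Hessian is symmetric, so $\nabla m$ can be replaced by its symmetric part $A$. This expression is integrable because $\mathbb E\sum_i|a_i|\le D+\Psi$. □

### B.2 Proof of Proposition 1

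We may assume $\Psi<\infty$. Split $A=A_0+A_+-A_-$ spectrally, where $A_0$ retains the eigenvalues in $[-1,1]$ and $\pm A_\pm$ retains those with $\pm a_i>1$. Then $A_\pm\succeq0$, $\mathbb E\operatorname{tr}A_\pm=N_\pm$, and $\mathbb E|A_0z|^2=Q$.

*(i)* Take $V_r=m+u_r$, so that $V_0\sim\hat p$ and $V_1=y$. Since $A_0$ depends only on $y$, Gaussian integration by parts gives

$$\mathbb E\langle A_0,\nabla^2h(V_r)\rangle=\frac{\mathbb E[A_0z\cdot\nabla h(V_r)]}{\sqrt{1-r^2}}\le\sqrt{\frac Q{1-r^2}}\;\|\nabla h(V_r)\|_2.$$

Also $\langle A_+-A_-,\nabla^2h\rangle\le\alpha_+\operatorname{tr}A_++\alpha_-\operatorname{tr}A_-$. By (17), condition (8) holds with

$$b(r)=\varepsilon+\sqrt{Q\,\frac{1-r}{1+r}},\qquad c_\pm(r)=2(1-r)N_\pm.$$

Their integrals are $B=\varepsilon+(\pi/2-1)\sqrt Q$ and $C_\pm=N_\pm$. Lemma 2 gives the first inequality in (5). The second follows from Cauchy–Schwarz, since $(\pi/2-1)^2+2<1.53^2$.

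*(ii)* Now $\nabla m=A$. Take $V_r=(m,u_r)\in\mathbb R^{2D}$. In (16),

$$\Sigma_r=\langle K_r\otimes A,\nabla^2g\rangle,\qquad K_r=\begin{pmatrix}0&1/2\\1/2&-r\end{pmatrix},$$

which is integrable. The contribution of $A_0$ to its expectation is

$$\frac{\mathbb E[A_0z\cdot(\nabla_xg-r\nabla_wg)]}{\sqrt{1-r^2}}\le\sqrt{Q\,\frac{1+r^2}{1-r^2}}\;\|\nabla g(V_r)\|_2.$$

Thus (8) holds with $b=\varepsilon+\sqrt{Q(1+r^2)/(1-r^2)}$, and with $c_\pm$ equal to twice the expected traces of the positive and negative parts of $K_r\otimes(A_+-A_-)$.

The eigenvalues of $K_r$ are $(-r\pm\sqrt{1+r^2})/2$. Writing $N=N_++N_-$, we obtain $c_++c_-=2N\sqrt{1+r^2}$. Jensen's inequality gives

$$\int_0^1\sqrt{\frac{1+r^2}{1-r^2}}\,dr=\int_0^{\pi/2}\sqrt{1+\sin^2\theta}\,d\theta\le\frac\pi2\sqrt{\frac32}<2,\qquad\int_0^1\sqrt{1+r^2}\,dr\le\sqrt{\frac43}<\frac54.$$

By Lemma 2, the laws of $(m,z)$ and $(m,u)$ are at distance at most

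$$\varepsilon+2\sqrt Q+\sqrt{2(C_++C_-)}\le\varepsilon+2\sqrt Q+\sqrt{5N}\le\varepsilon+3\sqrt\Psi.$$

An optimal coupling of these two laws gives (6), with $y$ recovered as $m+u$. □

### B.3 Proof of Remark 3

Take $V_r=r\xi+\sqrt{1-r^2}\,z$, with $z$ independent of $\xi$. The Stein kernel identity and Gaussian integration by parts give

$$\frac d{dr}\mathbb Eh(V_r)=r\,\mathbb E\langle T-I,\nabla^2h(V_r)\rangle.$$

As in part (i), condition (8) holds with $b=r(1-r^2)^{-1/2}(\mathbb E\|A_0\|_F^2)^{1/2}$ and $c_\pm=2r\,\mathbb E\operatorname{tr}A_\pm$. Lemma 2 yields (9). □

## C The Lower Bounds

### C.1 Proof of Proposition 4

Sufficiency in (i) follows from Proposition 1. For the other claims we construct densities whose offsets take only the values $0$ and $a$.

*Step 1: the densities.* For $a\in\mathbb R$, let $\ell_a=1/\max(1,|a|)$, and define the $C^1$ function $f_a$ by

$$f_a(0)=f_a'(0)=0,\qquad f_a''=a\,\mathbf 1_{[-\ell_a,\ell_a]}.$$

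Set $f_{\pm\infty}(t)=\pm|t|$. Then $|f_a(t)|\le|t|$, and $a\mapsto f_a(t)$ is continuous on $[-\infty,\infty]$. Let $p_a(t)\propto e^{f_a(t)-t^2/2}$. These densities are even and share a bounded integrable majorant. In particular, $p_a\le K$ for a universal $K$.

Let $\chi_a$ be the characteristic function of $p_a$, and put

$$\Delta(a)=\sup_{\omega>0}\frac{|\chi_a(\omega)|-e^{-\omega^2/2}}{\omega}.$$

Every member of $\mathcal G_1$ has characteristic function bounded in modulus by $e^{-\omega^2/2}$. Since $t\mapsto e^{i\omega t}$ is $\omega$-Lipschitz, $W_2(p_a,\mathcal G_1)\ge\Delta(a)$. We claim that

$$\Delta(a)\ge c_0\min(1,|a|) \tag{18}$$

for a universal $c_0>0$.

*Step 2: offsets away from zero.* If $\Delta(a)\le0$, then $\chi_a$ has Gaussian decay, so $p_a$ is smooth. This is false for every $a\ne0$, including $a=\pm\infty$. The function $\Delta$ is lower semicontinuous, being a supremum of continuous functions of $a$. It therefore has a positive minimum on $\{a\in[-\infty,\infty]:|a|\ge a_0\}$ for each $a_0>0$.

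*Step 3: small offsets.* For $|a|\le1$ we have $f_a=af_1$. Hence, for fixed $\omega$,

$$\chi_a(\omega)=e^{-\omega^2/2}+aF(\omega)+O(a^2),$$

where $F$ is the Fourier transform of $k=(f_1-\int f_1p_0)\,p_0$. The function $F$ is real and even, and $F(0)=0$.

Suppose $F$ had constant sign. Since $k$ is bounded, continuous and integrable, $F$ would then be integrable, and $k$ would be a multiple of a characteristic function. A characteristic function that is smooth near zero belongs to a law with all moments finite, and so is smooth everywhere. But $k$ is smooth near zero while $k''$ jumps at $\pm1$.

So there are $\omega_\pm>0$ with $\pm F(\omega_\pm)>0$. Using $\omega_+$ for $a>0$ and $\omega_-$ for $a<0$ gives $\Delta(a)\ge c|a|$ for small $|a|$. Together with Step 2, this proves (18).

*Step 4: products.* For finite $a$, take $p=p_a^{\otimes D}$ with its exact score. Then $a_i=a\,\mathbf 1_{\{|y_i|\le\ell_a\}}$ almost everywhere, and $\mathbb P(a_i\ne0)\le2K\ell_a$. Each coordinate marginal of a Gaussian convolution is a Gaussian convolution, so

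$$W_2^2(p,\mathcal G_1)\ge Dc_0^2\min(1,a^2),\qquad\mathbb E\sum_i\varphi(a_i)\le2KD\ell_a\,\varphi(a).$$

Thus (10) forces

$$\varphi(a)\ge\frac{c_0^2}{2KC}\,\frac{\min(1,a^2)}{\ell_a}=\frac{c_0^2}{2KC}\,\psi(a),$$

which proves (i).

For (ii), choose $a\ge\max(1,2K/\eta)$. All offsets are nonnegative, their nonzero fraction is at most $\eta$, and the distance is at least $c_0\sqrt D$. The density is not smooth, so it is not a Gaussian convolution at any level. □

### C.2 Proof of Proposition 5

Let $p$ be the centred Gaussian with score $s(y)=-y+\frac12(y_2,y_1)$. Its second moment along $(1,-1)/\sqrt2$ is $2/3$, while every law in $\mathcal G_1$ has second moment at least $1$ in that direction. This gives the distance bound.

For $0<\eta<1$, define

$$E=\bigcup_{j\in\mathbb Z}[j\eta,\,j\eta+\eta^2],\qquad S(t)=\frac1\eta\int_0^t\mathbf 1_E,\qquad\hat s(y)=-y+\tfrac12\big(S(y_2),S(y_1)\big).$$

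The function $S$ is nondecreasing and fixes every multiple of $\eta$. Hence $|S(t)-t|\le\eta$, and so $\varepsilon\le\eta$. Moreover,

$$I+\hat J=\frac1{2\eta}\begin{pmatrix}0&\mathbf 1_E(y_2)\\\mathbf 1_E(y_1)&0\end{pmatrix}.$$

Its eigenvalues are $\pm1/(2\eta)$ on $E\times E$ and zero elsewhere. That set fills a fraction $\eta^2$ of each grid square of side $\eta$. The upper Riemann sums of $p$ over these grids are uniformly bounded, so the set has probability $O(\eta^2)$. Therefore $\mathbb E\sum_i|1+\mu_i|=O(\eta)$. □

## D Proof of Proposition 6

Here $e=0$ and $A\succeq0$. Thus $f=\log p+|\cdot|^2/2$ is convex and $m=\nabla f$.

Applying (15) to the cutoffs $\chi_js$ shows that $\mathbb E[\chi_j\operatorname{tr}A]$ is bounded in $j$. By monotone convergence $\operatorname{tr}A$ is integrable, so $\Psi<\infty$. Equation (15) then gives

$$d_1=D-\mathbb E|s|^2=-\mathbb E[m\cdot s].$$

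For $\kappa\ge1$ and smooth convex $h$ with bounded Hessian, the right side of (17) is nonnegative. Hence

$$\mathbb Eh(\kappa m+z)\le\mathbb Eh(\kappa m+u). \tag{19}$$

Mollification extends (19) to Lipschitz convex functions. Monotone approximation then extends it to all finite convex functions.

*(i)* With $\kappa=1$, inequality (19) says that $\hat p$ is dominated by $p$ in convex order. Replacing $m$ by its mean would give the weaker, log-convex counterpart of the inequality of Hargé (2004).

By the theorem of Strassen (1965), two integrable laws in convex order are joined by a martingale kernel. Draw independent $x$ and $n$ with the stated laws, and apply this kernel to $x+n$ to obtain $y'\sim p$. Then $R=y'-x-n$ satisfies $\mathbb E[R\mid x,n]=0$. By orthogonality and (17) with $h=|\cdot|^2$,

$$\mathbb E|R|^2=\mathbb E|y|^2-\mathbb E|m+z|^2=\int_0^12(1-r)\,d_1\,dr=d_1.$$

*(ii)* Take $\kappa=1/\tau>1$ and $h=M_{\kappa-1}f$. Put

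$$V_0=\kappa m+z,\qquad V_1=\kappa m+u=y+(\kappa-1)\nabla f(y).$$

The minimizer defining $h(V_1)$ is $y$, so $\nabla h(V_1)=m$ by (F2). Since $h$ is convex with $(\kappa-1)^{-1}$-Lipschitz gradient,

$$\frac{\kappa-1}2\,|\nabla h(V_0)-m|^2\le h(V_0)-h(V_1)-m\cdot(V_0-V_1).$$

By (19), $\mathbb Eh(V_0)\le\mathbb Eh(V_1)$. Also $V_0-V_1=z+s$, so $-\mathbb E[m\cdot(V_0-V_1)]=d_1$. Therefore

$$\mathbb E|\nabla h(V_0)-m|^2\le\frac{2d_1}{\kappa-1}=\frac{2\tau}{1-\tau}\,d_1.$$

The estimator $\nabla h(V_0)$ is a function of $m+\tau z$, and the conditional mean does at least as well. Restoring the scale $\sigma$ gives (12). □
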